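\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\gest}{\widehat{\nabla} f_k^\delta(x)}
\newcommand{\hest}{\widehat{\mathrm{H}} f_k^\delta(x)}

\begin{document}

\title{Zeroth Order Estimators along Orthogonal Directions:\\
A Short Proof of Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the variance bounds of Feng and Wang for
finite-difference gradient and Hessian estimators along $k$ random orthogonal
directions in $\R^n$. Each estimator arises from an entry-wise estimator in
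rotated coordinates by discarding entries at random. Both bounds then follow
from the variance of a Bernoulli variable, without computing any moment of a
random direction or projection. The argument bounds the whole mean squared
error, reduces the $\delta^2$ terms by a factor $\sqrt n$, where $\delta$ is
the step size, and removes the sixth order smoothness assumption in the
Hessian case. We also give short proofs of the accompanying bias bounds.
\end{abstract}

\section{Introduction}

A difference quotient measures a derivative along one direction, and in high
dimension one must decide which directions to pay for. \citet{FW} showed that
$k$ random orthogonal directions give estimators whose variance almost
disappears as $k$ reaches the dimension. We show that this is an elementary
fact about sampling coordinates.

Fix $f:\R^n\to\R$, a point $x$, a step size $\delta>0$ and an integer
$1\le k\le n$. Write
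\[
D_f(v):=\frac{f(x+\delta v)-f(x-\delta v)}{2\delta},\qquad
D_f(v,w):=\frac{1}{4\delta^2}\sum_{s,t\in\{\pm1\}} st\,f(x+s\delta v+t\delta w).
\]
Let $[v_1,\dots,v_k]$ and $[w_1,\dots,w_k]$ be independent and uniform on the
Stiefel manifold $\mathrm{St}(n,k)$ of orthonormal $k$-frames, and let
$\sym A:=(A+A^\top)/2$. The estimators are
\begin{equation}\label{eq:est}
\gest:=\frac nk\sum_{i=1}^k D_f(v_i)\,v_i,\qquad
\hest:=\frac{n^2}{k^2}\sum_{i,j=1}^k D_f(v_i,w_j)\,\sym(v_iw_j^\top).
\end{equation}
Put $\Var Z:=\E\|Z-\E Z\|^2$, using the Frobenius norm if $Z$ is a matrix. The
main result of \citet[Theorems 1 and 3]{FW} has two parts. If $f$ is
$(3,L_3)$-smooth (Definition~\ref{def:smooth}), then
\begin{equation}\label{eq:fw-grad}
\Var\gest\le\Big(\frac nk-1\Big)\|\nabla f(x)\|^2
+\frac{L_3\delta^2}{3}\Big(\frac{n^2}{k}-n\Big)\|\nabla f(x)\|
+\frac{L_3^2n^2\delta^4}{36k}.
\end{equation}
If $f$ is both $(4,L_4)$-smooth and $(6,L_6)$-smooth, then
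\begin{align}
\Var\hest\le{}&\Big(\frac{n^2}{k^2}-1\Big)\|\nabla^2f(x)\|_F^2
+2L_4\delta^2\Big(\frac{n^4}{k^2}-n^2\Big)\|\nabla^2f(x)\|\nonumber\\
&+\mathcal O\Big(\Big(L_6n^2\|\nabla^2f(x)\|+\frac{n^4L_4^2}{k^2}\Big)\delta^4\Big).
\label{eq:fw-hess}
\end{align}
Theorems~\ref{thm:grad-var} and~\ref{thm:hess-var} below imply
(Eq.~\ref{eq:fw-grad}) and (Eq.~\ref{eq:fw-hess}) for all $n$, $k$ and
$\delta$, with explicit constants and without $L_6$.
Theorems~\ref{thm:grad-bias} and~\ref{thm:hess-bias} recover the bias bounds of
the same paper. We keep its theorem numbers.

\medskip
\noindent\textbf{Difference First, Sample Second}

Imagine taking differences along all $n$ vectors of a random orthonormal basis,
including the $n-k$ that are never queried. The resulting vector is close to
$\nabla f(x)$, whatever the basis. The gradient estimator keeps each coordinate
of this vector with probability $q=k/n$ and divides it by $q$. A
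Bernoulli$(q)$ variable divided by $q$ has variance $1/q-1$, which is the
factor $n/k-1$ in (Eq.~\ref{eq:fw-grad}). For the Hessian, the basis consists
of the $n^2$ matrices $v_iw_j^\top$, and $q=k^2/n^2$.

\subsection*{Related Works}

\citet{FW} treat the two estimators separately. For each they expand the second
moment and the squared mean, evaluate spherical moments, and match cross terms
between the two expansions. The Hessian case also uses a sixth order expansion
and splits a Frobenius norm into four terms. \citet{WF} give a gradient bound
of the same shape for functions with Lipschitz gradient.

The closest alternative for gradients compares the estimator with a random
projection of the exact gradient. This is done by \citet[Lemma 4.1]{Kozak} and
in the recent review of \citet[Section 4.4.7]{BCS}. The review also covers
scaled central differences (Section 4.4.11). We have not compared constants
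with that section, and claim no priority for the gradient inequality itself.
To reach (Eq.~\ref{eq:fw-grad}) by projecting first, one needs the mean of the
random projection, the discretization error, and the cross term between the two
errors, which are no longer orthogonal after scaling by $n/k$. In our order,
the sampling error is centered given the basis. The cross term therefore
vanishes, and the law of the basis is irrelevant.

The sampling identity we use (Eq.~\ref{eq:identity}) is the familiar
computation for inverse probability weighting \citep{HT} and gradient
sparsification \citep{Wangni}. \citet{Sharma} connected sparsification with
finite differences along canonical coordinates, and \citet{Chen} used Bernoulli
sampling of Hessian entries. Our contribution is to reduce both
(Eq.~\ref{eq:fw-grad}) and (Eq.~\ref{eq:fw-hess}) to this computation by
completing the frames and conditioning on them.

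For the bias we use the smoothing identities of \citet{Flaxman} and
\citet{Wang}; see \citet{Rando} for orthogonal frames. Part (a) of each bias
theorem is proved in the usual way, as in \citet{FW}. In part (b) we apply the
same identities to a Taylor polynomial. This avoids the fourth spherical
moments through which \citet{FW} and \citet{Farzin} obtain the leading term.

\section{Preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, and
$\|F\|:=\sup_{\|v\|=1}|F[v,\dots,v]|$ for a symmetric matrix or multilinear
form $F$. We write $\|\cdot\|_F$ for the Frobenius norm, $\partial^pf$ for the
$p$-th total derivative, and $\Delta$ for the Laplacian.

\begin{definition}\label{def:smooth}
A function $f\in C^p(\R^n)$ is $(p,L)$-smooth if $\partial^{p-1}f$ is
$L$-Lipschitz with respect to these norms.
\end{definition}

We record two calculus facts, both proved in the Appendix. The variance bounds
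use only the first, which is Taylor's theorem.

\begin{proposition}\label{prop:taylor}
Let $f$ be $(p,L)$-smooth, and write $f=T+R$, where $T$ is the Taylor
polynomial of degree $p-1$ at $x$. For all unit vectors $v,w$,
\[
|D_R(v)|\le\frac{L\delta^{p-1}}{p!},\qquad
|D_R(v,w)|\le\frac{2^pL\delta^{p-2}}{p!}.
\]
\end{proposition}

\begin{proposition}\label{prop:ball}
Let $v$ be uniform on the unit sphere and $u$ uniform in the unit ball of
$\R^n$. Then $\E u=0$, $\E\|u\|=\frac n{n+1}$ and
$\E[uu^\top]=\frac1{n+2}I$. Moreover, for every $h\in C^1(\R^n)$,
\[
n\,\E[D_h(v)\,v]=\E\,\nabla h(x+\delta u).
\]
\end{proposition}

\section{Gradient Estimation}

For the analysis, we generate a frame in two independent steps.
\begin{enumerate}
\item Draw a uniform (Haar) orthogonal matrix $V=[v_1,\dots,v_n]$.
\item Draw a uniform $k$-element subset $S$ of $\{1,\dots,n\}$, and output
$[v_i]_{i\in S}$.
\end{enumerate}
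The law of the output is invariant under left multiplication by orthogonal
matrices, because the law of $V$ is. This invariance characterizes the uniform
law on $\mathrm{St}(n,k)$, so the estimators keep their distributions. Given
$V$, each index lies in $S$ with probability $k/n$.

\subsection{Variance of Gradient Estimator}

The following lemma serves for both estimators.

\begin{lemma}\label{lem:sample}
Fix an orthonormal basis $e_1,\dots,e_N$ of a Euclidean space, a vector $a$,
and numbers $d_i$ with $|d_i-\langle a,e_i\rangle|\le\varepsilon$. Let $S$ be a
random subset of $\{1,\dots,N\}$ that contains each index with probability
$q>0$. Then $Z:=q^{-1}\sum_{i\in S}d_ie_i$ satisfies
\[
\E\|Z-a\|^2\le\Big(\frac1q-1\Big)\Big(\|a\|^2+2\sqrt N\,\varepsilon\|a\|\Big)
+\frac{N\varepsilon^2}{q}.
\]
\end{lemma}

\begin{proof}
Let $d:=\sum_{i=1}^Nd_ie_i$. The $i$-th coordinate of $Z$ is
$d_i\mathbf 1_{\{i\in S\}}/q$, which has mean $d_i$ and variance
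$(1/q-1)d_i^2$. Summing variance and squared bias over the coordinates gives
\begin{equation}\label{eq:identity}
\E\|Z-a\|^2=\Big(\frac1q-1\Big)\|d\|^2+\|d-a\|^2.
\end{equation}
Now insert $\|d-a\|\le\sqrt N\varepsilon$ and
$\|d\|\le\|a\|+\sqrt N\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:grad-var}
For every $(3,L_3)$-smooth $f$ and every $x\in\R^n$,
\[
\E\big\|\gest-\nabla f(x)\big\|^2\le
\Big(\frac nk-1\Big)\Big(\|\nabla f(x)\|^2
+\frac{\sqrt n\,L_3\delta^2}{3}\|\nabla f(x)\|\Big)
+\frac{L_3^2n^2\delta^4}{36k}.
\]
In particular, (Eq.~\ref{eq:fw-grad}) holds.
\end{theorem}

\begin{proof}
Central differences are exact on quadratics, so Proposition~\ref{prop:taylor}
with $p=3$ gives
$|D_f(v_i)-\langle\nabla f(x),v_i\rangle|\le L_3\delta^2/6$. Condition on $V$
and apply Lemma~\ref{lem:sample} with
\[
e_i=v_i,\quad d_i=D_f(v_i),\quad a=\nabla f(x),\quad N=n,\quad q=\frac kn,\quad
\varepsilon=\frac{L_3\delta^2}{6}.
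\]
Then $Z=\gest$, and the stated bound holds for every $V$, hence on average. It
implies (Eq.~\ref{eq:fw-grad}) because variance is at most mean squared error
and $\sqrt n\le n$.
\end{proof}

\subsection{Bias of Gradient Estimator}

If $P$ is a polynomial of degree at most two, and $\xi$ is a centered random
vector with covariance $\sigma^2I$, then expanding $P$ at $x$ gives
\begin{equation}\label{eq:quad}
\E P(x+\xi)=P(x)+\frac{\sigma^2}{2}\Delta P(x).
\end{equation}
This identity supplies the leading term of both biases.

\begin{theorem}\label{thm:grad-bias}
Let $b:=\E\,\gest-\nabla f(x)$.
\begin{enumerate}
\item[(a)] If $f$ is $(2,L_2)$-smooth, then $\|b\|\le\frac{nL_2\delta}{n+1}$.
\item[(b)] If $f$ is $(4,L_4)$-smooth, then
$\|b\|\le\frac{\delta^2}{2(n+2)}\|\nabla\Delta f(x)\|+\frac{nL_4\delta^3}{24}$.
\end{enumerate}
\end{theorem}

The coordinates of $\nabla\Delta f(x)$ are the sums written $\sum_jF_{jji}$ in
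\citet{FW}.

\begin{proof}
Each frame vector is uniform on the sphere, by orthogonal invariance. Hence, by
Proposition~\ref{prop:ball},
\[
\E\,\gest=n\,\E[D_f(v)\,v]=\E\,\nabla f(x+\delta u).
\]
In case (a), this gives $\|b\|\le L_2\delta\,\E\|u\|$, as required. In case
(b), write $f=T+R$ as in Proposition~\ref{prop:taylor} with $p=4$. The entries
of $\nabla T$ have degree at most two, so by (Eq.~\ref{eq:quad}),
\[
n\,\E[D_T(v)\,v]=\E\,\nabla T(x+\delta u)
=\nabla f(x)+\frac{\delta^2}{2(n+2)}\nabla\Delta f(x).
\]
The remaining term $n\,\E[D_R(v)\,v]$ has norm at most $nL_4\delta^3/24$.
\end{proof}

\section{Hessian Estimation}

Generate the second frame from an independent copy $(W,S')$ of $(V,S)$, with
$W=[w_1,\dots,w_n]$. The $n^2$ matrices $v_iw_j^\top$ form an orthonormal basis
of $\R^{n\times n}$ for the Frobenius inner product, since
$\langle v_iw_j^\top,v_lw_m^\top\rangle_F
=\langle v_i,v_l\rangle\langle w_j,w_m\rangle$.
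The coordinates of a matrix $A$ in this basis are $v_i^\top Aw_j$.

\subsection{Variance of Hessian Estimator}

\begin{theorem}\label{thm:hess-var}
For every $(4,L_4)$-smooth $f$ and every $x\in\R^n$, with $H:=\nabla^2f(x)$,
\[
\E\big\|\hest-H\big\|_F^2\le
\Big(\frac{n^2}{k^2}-1\Big)\Big(\|H\|_F^2+\frac{4nL_4\delta^2}{3}\|H\|_F\Big)
+\frac{4L_4^2n^4\delta^4}{9k^2}.
\]
In particular, (Eq.~\ref{eq:fw-hess}) holds.
\end{theorem}

\begin{proof}
Let $T$ be the cubic Taylor polynomial of $f$ at $x$, and expand
$T(x+s\delta v+t\delta w)$ in $s$ and $t$. The signed sum defining $D_T(v,w)$
retains only monomials that are odd in both variables. In degree at most three
the only one is $st$, whose coefficient is $\delta^2v^\top Hw$. Thus
$D_T(v,w)=v^\top Hw$, and Proposition~\ref{prop:taylor} with $p=4$ gives
$|D_f(v_i,w_j)-v_i^\top Hw_j|\le2L_4\delta^2/3$.

Condition on $V,W$ and apply Lemma~\ref{lem:sample} to the random set
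$S\times S'$, with
\[
e_{ij}=v_iw_j^\top,\quad d_{ij}=D_f(v_i,w_j),\quad a=H,\quad N=n^2,\quad
q=\frac{k^2}{n^2},\quad\varepsilon=\frac{2L_4\delta^2}{3}.
\]
Then $\hest=\sym Z$. Since $H$ is symmetric,
$\|\sym Z-H\|_F=\|\sym(Z-H)\|_F\le\|Z-H\|_F$. The stated bound therefore holds
for all $V,W$, hence on average. It implies (Eq.~\ref{eq:fw-hess}) because
variance is at most mean squared error and
$\frac43n\|H\|_F\le\frac43n^{3/2}\|H\|\le2n^2\|H\|$.
\end{proof}

\begin{remark}
The entries are not sampled independently, since whole rows and columns are
discarded together. This causes no difficulty: (Eq.~\ref{eq:identity}) looks at
one coordinate at a time.
\end{remark}

\subsection{Bias of Hessian Estimator}

\begin{theorem}\label{thm:hess-bias}
Let $B:=\E\,\hest-\nabla^2f(x)$.
\begin{enumerate}
\item[(a)] If $f$ is $(3,L_3)$-smooth, then $\|B\|\le\frac{2nL_3\delta}{n+1}$.
\item[(b)] If $f$ is $(5,L_5)$-smooth, then
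$\|B\|\le\frac{\delta^2}{n+2}\|\nabla^2\Delta f(x)\|+\frac{4n^2L_5\delta^3}{15}$.
\end{enumerate}
\end{theorem}

The matrix $\nabla^2\Delta f(x)$ is the contraction written $\widetilde F$ in
\citet{FW}.

\begin{proof}
Take $v,w$ uniform on the unit sphere and $u,u'$ uniform in the unit ball, all
independent. For fixed $w$, Proposition~\ref{prop:ball} with
$h(y)=(f(y+\delta w)-f(y-\delta w))/(2\delta)$ gives
\[
n\,\E_v[D_f(v,w)\,v]
=\E_u\frac{\nabla f(x+\delta u+\delta w)-\nabla f(x+\delta u-\delta w)}{2\delta}.
\]
Multiply on the right by $nw^\top$, average over $w$, and apply the proposition
to each entry of $\nabla f$ at the point $x+\delta u$. The result is a
symmetric matrix, so
\begin{equation}\label{eq:hess-mean}
\E\,\hest=n^2\,\E[D_f(v,w)\sym(vw^\top)]=\E\,\nabla^2f(x+\delta u+\delta u').
\end{equation}
In case (a), this gives $\|B\|\le2L_3\delta\,\E\|u\|$, as required. In case
(b), write $f=T+R$ as in Proposition~\ref{prop:taylor} with $p=5$. The entries
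of $\nabla^2T$ have degree at most two, and $\delta(u+u')$ has covariance
$\frac{2\delta^2}{n+2}I$. By (Eq.~\ref{eq:hess-mean}) for $T$ and
(Eq.~\ref{eq:quad}),
\[
n^2\,\E[D_T(v,w)\sym(vw^\top)]
=\nabla^2f(x)+\frac{\delta^2}{n+2}\nabla^2\Delta f(x).
\]
Since $\|\sym(vw^\top)\|\le1$, the contribution of $R$ has norm at most
$n^2\,2^5L_5\delta^3/5!=4n^2L_5\delta^3/15$.
\end{proof}

\section{Discussions and Conclusion}

\subsection{Implications on the Choice of Basis}

Theorems~\ref{thm:grad-var} and~\ref{thm:hess-var} were proved for each fixed
choice of bases. They therefore remain true when the directions are subsampled
uniformly from any orthonormal bases, such as the canonical basis or a Hadamard
basis. Rotation invariance is needed only for the bias bounds.

No smaller bound than that of Theorem~\ref{thm:grad-var} holds for every basis.
Indeed, take the canonical basis, $x=0$, and
\[
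f(y)=\sum_{i=1}^n\Big(\alpha y_i+\frac{L_3}{6}y_i^3\Big),\qquad\alpha\ge0.
\]
The Hessian is $L_3\operatorname{diag}(y)$, so $f$ is $(3,L_3)$-smooth. Every
$d_i$ equals $\alpha+L_3\delta^2/6$. Both inequalities in the proof of
Lemma~\ref{lem:sample} are then equalities, for all $n$, $k$, $\delta$ and
$\alpha$. We make no claim of optimality for the average over a Haar basis.

\subsection{Conclusion}

Once the frames are completed to bases, variance reduction by orthogonal
directions becomes a statement about discarding coordinates. One Bernoulli
variance and one Taylor remainder prove it for both gradients and Hessians.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:taylor}}

For a unit vector $z$, the function $\varphi(t)=f(x+tz)$ has an $L$-Lipschitz
derivative of order $p-1$, so $|\varphi^{(p)}|\le L$. Taylor's theorem in one
variable gives $|R(x+y)|\le L\|y\|^p/p!$ for all $y$. Use this with
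$\|y\|=\delta$ in the two terms of $D_R(v)$, and with $\|y\|\le2\delta$ in the
four terms of $D_R(v,w)$. \qed

\subsection{Proof of Proposition~\ref{prop:ball}}

The radius $\|u\|$ has density $nr^{n-1}$ on $[0,1]$, so
$\E\|u\|^m=n/(n+m)$. By orthogonal invariance, $\E u=0$ and $\E[uu^\top]$ is a
multiple of $I$, with trace $\E\|u\|^2=n/(n+2)$. The divergence theorem gives
\[
\delta\int_{\|u\|\le1}\nabla h(x+\delta u)\,du
=\int_{\|v\|=1}h(x+\delta v)\,v\,dv.
\]
The area of the unit sphere is $n$ times the volume of the unit ball, so
$\E\,\nabla h(x+\delta u)=\frac n\delta\E[h(x+\delta v)\,v]$. This equals
$n\,\E[D_h(v)\,v]$ because $v$ and $-v$ have the same law. \qed

\end{document}
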